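# A return-time importance sampler for multifidelity approximate Bayesian computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-filtering reduces the cost of approximate Bayesian computation (ABC) by running a low-fidelity (LF) simulator $n_L$ times at each proposal, and calling the high-fidelity (HF) simulator only if one of these runs matches the data. An accurate filter can require a very large $n_L$. We ask whether the repetitions are needed, and show that they are not. For every $n_L$, the same posterior can be targeted with the same expected number of HF simulations and at most two LF simulations per proposal on average. The device is the return time from one LF match to the next. A variant removes the filtering bias while keeping the weights nonnegative. Its HF cost comes arbitrarily close to $1.178\ldots$ times that of the square-root proposal built from the unknown LF likelihood. Finally, when the HF likelihood is dominated by a multiple of the LF likelihood, we determine the minimax error of all adaptive algorithms at every pair of simulation budgets, up to universal constants, and give an allocation that attains it.

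## 1 Introduction

Bayesian inference for a stochastic simulator usually has to proceed without a likelihood. ABC (Pritchard et al., 1999; Beaumont et al., 2002) keeps a parameter when its simulated data fall within a tolerance of the observations. We call such a simulation a *hit*. Hits are rare, so simulation accounts for nearly all of the cost.

One line of work chooses more carefully where to simulate. Sequential Monte Carlo (SMC) moves particles through decreasing tolerances (Sisson et al., 2007; Del Moral et al., 2012). For importance sampling, the best proposal is proportional to the prior times the square root of the hit probability (Fearnhead and Prangle, 2012; Prangle, 2016; Alsing et al., 2018). Forrow and Baker (2021) give the corresponding allocation for a specified test function. These rules depend on the unknown hit probability, which in practice is replaced by a fitted approximation.

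A second line uses a cheap approximate simulator. Lazy ABC (Prangle, 2016) and delayed acceptance (Everitt and Rowińska, 2021) abandon unpromising proposals early. Warne et al. (2022) use the cheap model to precondition SMC proposals. Prescott and Baker (2020) correct an LF weight by occasional HF simulations, which gives unbiased but possibly negative weights. Prescott et al. (2024) derive the optimal HF allocation for such weights and learn it during the run.

Cao, Wang and Zhou (2026) propose a pre-filter: a proposal reaches the HF simulator only if at least one of $n_L$ LF simulations is a hit. The weights are nonnegative, but the filter discards some posterior mass. Increasing $n_L$ reduces this loss and multiplies the LF cost of every proposal. The authors decide against using the LF posterior itself as a proposal, because a noisy estimate of the LF likelihood would then enter the denominator of the weights.

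In this paper, we ask how many LF simulations per proposal the pre-filtered posterior really requires. Two suffice on average, whatever the value of $n_L$. We run one LF simulation at each proposal. After a hit, we wait for the next hit at the same parameter, and the waiting time determines both the weight and the number of HF simulations. Three choices of this number give our three results.

1. A linear allocation reproduces the pre-filter at essentially the same HF cost per effective sample, with an LF cost that does not grow with $n_L$ (Theorem 1).
2. A square-root allocation removes the bias and implements the square-root proposal without learning any function of the parameter. We find the exact constant lost in doing so (Theorem 2).
3. The smaller of the two allocations, suitably scaled, is minimax optimal up to universal constants when combined with plain rejection for small LF budgets (Theorem 3).

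Several ingredients are classical. Inverse sampling goes back to Haldane (1945), and our basic identity is a truncated form of the recurrence formula of Kac (1947). Waiting for hits is used in ABC kernels by Lee and Łatuszyński (2014) and in log-likelihood estimation by van Opheusden et al. (2020). Naderiparizi et al. (2022) put a geometric estimate of a reciprocal acceptance probability into an importance weight. What we add is to let the waiting time of one simulator allocate the runs of another, and to prove that this is optimal in both budgets.

Section 2 recalls the pre-filter. Section 3 presents the sampler and its properties, and Section 4 gives the minimax theorem. Section 5 works out two examples, and Section 6 discusses the results. All proofs are in Appendix S.1.

## 2 Preliminaries

This section fixes notation and records the costs of the pre-filter.

### 2.1 ABC with two simulators

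Let $\pi$ be a prior density on $\Theta\subset\mathbb R^d$, and write $\pi(h)=\int h\,\pi\,d\theta$. At parameter $\theta$, the HF simulator hits with probability $p(\theta)$ and the LF simulator with probability $\tilde p(\theta)$. The two may use different tolerances $\varepsilon$ and $\tilde\varepsilon$. As in Cao et al. (2026), each call is independent of earlier calls given its parameter. The two ABC posteriors are
$$
\pi_\varepsilon=\frac{\pi p}{Z},\qquad \tilde\pi=\frac{\pi\tilde p}{\tilde Z},\qquad\text{where } Z=\pi(p),\quad \tilde Z=\pi(\tilde p).
$$

### 2.2 Pre-filtering and its cost

The pre-filter draws $\theta\sim\pi$ and runs $n_L$ LF simulations. If none is a hit, the weight is $W=0$. Otherwise $W$ is the fraction of hits among $n_H$ HF simulations. Hence $E[W\mid\theta]=pQ$, and the target is $\pi_Q$, where
$$
Q=1-(1-\tilde p)^{n_L},\qquad \pi_Q=\frac{\pi pQ}{Z_Q},\qquad Z_Q=\pi(pQ).
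$$
We assume $Z_Q>0$. The pass rate is $\alpha_L=\pi(Q)$, and the false rejection rate is $a_L=1-Z_Q/Z$. For $n_L=\infty$ we put $Q=\mathbb I(\tilde p>0)$.

For any sampler with independent weighted draws, $V=E[W^2]/(E W)^2$ is the number of proposals per effective sample. Let $C_L$ and $C_H$ be $V$ times the expected numbers of LF and HF simulations per proposal. These are the costs per effective sample.

Suppose that $W\ge0$ and $E[W\mid\theta]=pQ$. For $f:\Theta\to[0,1]$, the self-normalized estimate $\hat f$ from $N$ proposals, set to $1/2$ if all weights vanish, satisfies
$$
\big\{E(\hat f-\pi_\varepsilon(f))^2\big\}^{1/2}\le a_L+\sqrt{V/N}. \tag{1}
$$

For the pre-filter, $E[W^2\mid\theta]=Q\{p/n_H+(1-1/n_H)p^2\}$, which is at least $Q\max\{p/n_H,p^2\}$. So, for every $n_H$,
$$
C_H\ge\frac{\alpha_L}{Z_Q},\qquad C_L\ge n_L\,\frac{\pi(p^2Q)}{Z_Q^2}. \tag{2}
$$
Stopping the filter at its first hit saves at most a fraction $\alpha_L$ of the LF simulations, because each rejected proposal needs all $n_L$ of them.

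## 3 Return-time importance sampling

We first describe the algorithm, then state its properties, and finally show how to assess an LF model.

### 3.1 A return-time sampler

Fix $\theta$ and consider an infinite sequence of LF simulations. Then $Q$ is the fraction of positions that have a hit among the latest $n_L$ simulations. Assign each such position to the most recent hit. A hit receives $\min(T,n_L)$ positions, where $T$ is the geometric time until the next hit. Therefore
$$
Q=\tilde p\;E[\min(T,n_L)\mid\theta]. \tag{3}
$$
Algorithm 1 simulates the right-hand side of (3).

---

**Algorithm 1: Return-time importance sampling**

**Input:** prior $\pi$, the two simulators, a cap $n_L\in\{1,2,\dots,\infty\}$, an allocation $m:\{1,2,\dots\}\to(0,\infty)$, and a number of proposals $N$.

**Output:** weighted samples $\{(\theta_i,W_i)\}_{i=1}^N$.

For $i=1,\dots,N$:

1. Draw $\theta_i\sim\pi$ and run one LF simulation. If it misses, set $W_i=0$ and go to the next proposal.
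2. Run further LF simulations at $\theta_i$ until one hits or $n_L$ have been made. Let $G=\min(T,n_L)$ be their number.
3. Round $m(G)$ at random to an adjacent integer $M$, so that $M$ has mean $m(G)$. Run $M$ HF simulations at $\theta_i$, and let $H$ be the number of hits.
4. Set $W_i=GH/m(G)$.

---

Step 2 is long where $\tilde p$ is small, but it is reached only with probability $\tilde p$, and the two effects cancel. A proposal $q$ other than the prior is handled by the usual factor $\pi/q$. Step 1 can also be replaced by any weighted sample from $\tilde\pi$, such as the output of SMC run on the LF model alone.

### 3.2 Theoretical properties

Proposition 1 holds for all allocations, and Theorems 1 and 2 specialize it. Expressions involving $G$ or a negative power of $\tilde p$ are read as zero where $\tilde p=0$. Put
$$
\chi=\int\frac{\pi_Q^2}{\tilde\pi}\,d\theta,\qquad\text{so that}\qquad \frac{\chi}{\tilde Z}=\frac{\pi(p^2Q^2/\tilde p)}{Z_Q^2}.
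$$
The ratio $\chi/\tilde Z$ would be the LF cost per effective sample if an LF rejection sample could be reweighted by the exact ratio $\pi_Q/\tilde\pi$.

**Proposition 1.** *The weights of Algorithm 1 are nonnegative and satisfy $E[W\mid\theta]=pQ$. Given $\theta$, the expected numbers of LF and HF simulations are $1+Q$ and $\tilde p\,E[m(G)\mid\theta]$. Moreover,*
$$
V\le\frac{1}{Z_Q^2}\,\pi\!\left(p\,\tilde p\,E\!\left[\frac{G^2}{m(G)}\,\Big|\,\theta\right]\right)+\frac{2\chi}{\tilde Z}. \tag{4}
$$

**Theorem 1.** *Let $n_L<\infty$ and $m(s)=\lambda s$.*

*(i) With $\lambda=n_H$, Algorithm 1 has the same target and the same expected number of HF simulations per proposal as the pre-filter. Its expected number of LF simulations per proposal is $1+\alpha_L\le2$.*

*(ii) For any $\eta>0$, the choice $\lambda=\eta\tilde Z/(2\chi Z_Q)$ gives*
$$
C_H\le(1+\eta)\frac{\alpha_L}{Z_Q},\qquad C_L\le2(1+\alpha_L)\Big(1+\frac1\eta\Big)\frac{\chi}{\tilde Z}.
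$$

*(iii) We have*
$$
\frac{\chi}{\tilde Z}\le\min\left\{n_L\frac{\pi(p^2Q)}{Z_Q^2},\ \ \frac{1}{(1-a_L)^2\tilde Z}\int\frac{\pi_\varepsilon^2}{\tilde\pi}\,d\theta\right\}.
$$

Theorem 1 needs no assumption on the quality of the LF model. By (2), the HF cost is within a factor $1+\eta$ of that of the best-tuned pre-filter. The first bound in (iii) shows that the LF cost never exceeds that of the pre-filter by more than a factor depending on $\eta$. The second shows that it stays bounded as $n_L\to\infty$ whenever $\int\pi_\varepsilon^2/\tilde\pi<\infty$. The LF cost of the pre-filter grows linearly in $n_L$.

We can now remove the cap. As a benchmark, suppose that $\tilde p$ were known, and run HF importance sampling from $q\propto\pi\sqrt{\tilde p}$. Its cost per effective sample is
$$
C^*=\frac{\pi(\sqrt{\tilde p})\;\pi(p/\sqrt{\tilde p})}{Z^2}.
$$
When $p\propto\tilde p$, this is the optimal proposal of Fearnhead and Prangle (2012). Let $K=\Gamma(3/2)\Gamma(5/2)=1.178\ldots$

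**Theorem 2.** *Let $n_L=\infty$. Suppose that $p=0$ wherever $\tilde p=0$, and that $\chi<\infty$.*

*(i) With*
$$
m(s)=\lambda\,\frac{\Gamma(s+1/2)}{\Gamma(3/2)\,\Gamma(s)},
$$
*the weights are unbiased for $p$, and the expected number of HF simulations at $\theta$ is exactly $\lambda\sqrt{\tilde p(\theta)}$. For every $\eta>0$ there is a $\lambda$ such that*
$$
C_H\le(1+\eta)KC^*,\qquad C_L\le4\Big(1+\frac1\eta\Big)\frac{\chi}{\tilde Z}.
$$

*(ii) For every $K'<K$, there is a pair of simulators with $p=\tilde p$ for which every allocation $m$ has $C_H\ge K'C^*$.*

The allocation in (i) grows like $\sqrt s$, and its shape does not depend on the model. A single return time is a very noisy estimate of $1/\tilde p$. Even so, using it in place of the exact LF likelihood costs only about 18% more HF simulations.

### 3.3 Assessing an LF model from its return times

Steps 1 and 2 alone provide a diagnostic. Let $T$ be the return time at a parameter drawn from $\tilde\pi$, and suppose that $\pi_\varepsilon\le\kappa\tilde\pi$. By (3) and identity (S.3) below,
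$$
\alpha_L=\tilde Z\,E\min(T,n_L),\qquad a_L\le\kappa\,P(T>n_L),\qquad ZC^*\le\kappa\tilde Z\left\{E\frac{\Gamma(T+1/2)}{\Gamma(3/2)\Gamma(T)}\right\}^2.
$$
Here $ZC^*$ is the benchmark cost relative to plain HF rejection. Thus an LF pilot run gives estimates of the pass rate, of a bound on the bias, and of a bound on the relative cost. It cannot verify the value of $\kappa$.

## 4 A minimax optimal allocation

We now compare Algorithm 1 with every other way of spending the two budgets.

**Assumption 1.** *Let $\mu$ be a distribution on $[0,1]$ with mean $\tilde Z>0$. Let $\rho>0$ satisfy $\mu([0,1/\rho])=1$, and let $0<z\le\rho\tilde Z/2$. The two simulators satisfy:*

*(a) $\tilde p(\theta)$ has distribution $\mu$ when $\theta\sim\pi$;*

*(b) $p\le\rho\tilde p$;*

*(c) $Z\ge z$.*

Condition (a) only names the distribution of the LF hit probability. Condition (b) is an envelope condition. It holds with $\rho=1$ if the two discrepancies can in principle be coupled to differ by less than $\tilde\varepsilon-\varepsilon$. The coupling need not be available to the user. Together, (b) and (c) give $\pi_\varepsilon\le\kappa\tilde\pi$ with $\kappa=\rho\tilde Z/z\ge2$.

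An algorithm knows $\pi,\mu,\rho,z$ and a test function $f:\Theta\to[0,1]$. At each step it may call either simulator at any parameter, using all previous outputs and its own randomness. This covers MCMC, SMC and methods that fit surrogates. For every pair satisfying Assumption 1, its expected numbers of LF and HF calls must be at most $B_L>0$ and $B_H>0$. The minimax error is
$$
R=\sup_f\ \inf_{\text{algorithms}}\ \sup_{\text{pairs}}\ \big\{E(\hat f-\pi_\varepsilon(f))^2\big\}^{1/2}.
$$

By continuity and monotonicity, there is a unique $t\in(0,1)$ for which
$$
\ell=\rho\min(\tilde p,t)\qquad\text{satisfies}\qquad\pi(\ell)=z.
$$
Define
$$
\psi_L=\min\left\{1,\frac1{\sqrt{z(B_H+B_L/\rho)}}\right\},\qquad
\psi_H=\frac1z\,\pi\!\left(\min\left\{\ell,\sqrt{\ell/B_H}\right\}\right).
$$
The quantities $t$ and $\psi_H$ depend on $\tilde p$ only through $\mu$.

**Theorem 3.** *For all $\mu,\rho,z$ as in Assumption 1 and all budgets,*
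$$
\frac{\psi_L+\psi_H}{520}\le R\le6(\psi_L+\psi_H).
$$
*When $\psi_L+\psi_H<1/4$, the upper bound is attained for all $f$ by HF rejection sampling if $B_L\le\rho B_H$. If $B_L>\rho B_H$, it is attained by Algorithm 1 with*
$$
N=\lfloor B_L/2\rfloor,\qquad n_L=\lceil\rho B_H\rceil,\qquad m(s)\propto\min\{s,\sqrt{s/t}\}.
$$
*The bound $R\ge\psi_H/136$ holds even if the function $\tilde p$ is known and LF calls are unlimited.*

The term $\psi_L$ is the price of finding the posterior region. For this purpose one LF call is worth $1/\rho$ HF calls. The term $\psi_H$ is the price of correcting the LF model there. The function $\ell$ acts as a least favourable HF likelihood: it fills the envelope where hits are rarest.

The optimal allocation is linear for return times up to $1/t$, as in Theorem 1. Beyond that it follows the square root, as in Theorem 2. The theorem also supports the idea of pre-filtering, since parameters with $\rho\tilde p$ much smaller than $1/B_H$ can be discarded without worsening the minimax order. However, the cap it uses grows with the HF budget, which is affordable because the LF cost no longer depends on $n_L$.

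## 5 Examples

The figures below are analytical, and no simulations were run. In both examples the prior is uniform on $[0,D]$ and we let $D\to\infty$. The outputs are binary, so there is only one nontrivial tolerance.

### 5.1 Exponential tails

Let $p=\tilde p=e^{-\theta}$, the probability of seeing no event in a Poisson process of total intensity $\theta$. For fixed $n_L=n$, the substitution $v=e^{-\theta}$ gives $DZ\to1$ and $C^*\to4$, together with
$$
a_L\to\frac1{n+1},\quad D\alpha_L\to\sum_{k=1}^n\frac1k,\quad
D\pi(p^2Q)\to\frac12-\frac1{(n+1)(n+2)},\quad \chi\to\frac{2n+2}{2n+1}.
$$
The false rejection rate $0.001$ recommended by Cao et al. (2026) requires $n_L=999$.

**Table 1.** Costs per effective sample, to leading order in $D$.

| Method | $a_L$ | $C_H$ | $C_L$ |
|---|---|---|---|
| HF rejection | $0$ | $D$ | $0$ |
| Pre-filter, $n_H=1$ | $0.001$ | $7.49$ | $1000D$ |
| Pre-filter, any $n_H$ | $0.001$ | $\ge7.49$ | $\ge500D$ |
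| Theorem 1, $\eta=0.1$ | $0.001$ | $\le8.25$ | $\le22.1D$ |
| Theorem 2, $\eta=0.1$ | $0$ | $\le5.19$ | $\le44D$ |

The last row improves on the pre-filter in all three columns. As $a_L\to0$, the pre-filter needs $C_L$ of order $D/a_L$ and $C_H$ of order $\log(1/a_L)$, while the last row is unchanged.

We can also compare with the unbiased weights of Prescott et al. (2024). Suppose they use $n_L$ LF runs per proposal and, when none hits, a mean number $\nu$ of HF runs that does not depend on $\theta$. On that event the weight is the number of HF hits divided by $\nu$, so $E[W^2]\ge a_LZ/\nu$. Hence
$$
C_H\ge\frac{a_L(1-\alpha_L)}{Z},\qquad C_L\ge n_L\frac{\pi(p^2)}{Z^2}.
$$
For $n_L\le D$, the first bound is $(1-o(1))D/(n_L+1)$. Keeping $C_H$ bounded therefore forces $C_L$ to be of order at least $D^2$, against $D$ for Algorithm 1. An allocation learned as a function of $\theta$ can avoid this when $\tilde p$ is regular enough to be learned. Algorithm 1 needs no such regularity.

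### 5.2 Polynomial tails

Let $\tilde p=\min(1,\theta^{-\beta})$ with $\beta>1$. Take $\rho=1$ and $z=\tilde Z/2$, and let LF calls be unlimited. Splitting the integral for $\psi_H$ at $\theta=B_H^{1/\beta}$ gives, for large $B_H$,
$$
R\asymp\begin{cases}B_H^{-1/2},&\beta>2,\\ B_H^{-1/2}\log B_H,&\beta=2,\\ B_H^{-(\beta-1)/\beta},&1<\beta<2.\end{cases}
$$
For the pre-filter with $p=\tilde p$, we have $a_L\asymp n_L^{1/\beta-1}$ and $\alpha_L/Z_Q\asymp n_L^{1/\beta}$. By (2), no tuning brings its error bound (1) below order $B_H^{-(\beta-1)/(2\beta-1)}$. This is polynomially slower for every $\beta>1$. The square-root part of the allocation therefore matters even when LF runs are free.

## 6 Discussion

The repeated LF simulations of the pre-filter can be replaced by a single return time. This keeps the target and the nonnegative weights, and removes the factor $n_L$ from the cost. It also makes available the allocations needed for unbiasedness and for minimax optimality.

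The main tuning constant is $\lambda$, which trades LF cost against HF cost and never changes the target. If $p\le\rho\tilde p$, then $\chi/\tilde Z\le\rho/Z_Q$, so $\lambda=\eta/(2\rho)$ already gives the HF bound in Theorem 1(ii). A finite cap is advisable on parallel hardware, since individual return times can be long. For a deterministic LF model, $T=1$ and nothing is gained over the pre-filter.

Our setting differs from that of Prescott and Baker (2020) in that we do not couple the simulators. The lower bounds do not apply when a strong coupling is available, or when smoothness in $\theta$ is assumed. Either can permit further savings.

Two extensions remain. The weights are nonnegative and unbiased for $pQ$, so they can be used in a pseudo-marginal kernel (Andrieu and Roberts, 2009) within the SMC algorithm of Cao et al. (2026). We have not analysed the mixing of that kernel. The allocation in Theorem 3 uses $\mu$ to set $t$ and its overall scale, and we have not analysed the effect of estimating these from return times.

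## Supplemental materials

### Appendix S.1: Proofs

#### Proof of (1)

This is the standard argument for self-normalized importance sampling (see Agapiou et al., 2017). The measure $\pi_\varepsilon$ is a mixture that gives weight $1-a_L$ to $\pi_Q$. Hence $|\pi_Q(f)-\pi_\varepsilon(f)|\le a_L$.

Put $h=f-1/2$ and $S(h)=(NZ_Q)^{-1}\sum_iW_ih(\theta_i)$. Then
$$
\hat f-\pi_Q(f)=(\hat f-\tfrac12)\{1-S(1)\}+\{S(h)-\pi_Q(h)\}.
$$
Each term on the right has $L^2$ norm at most $\frac12\sqrt{V/N}$. ∎

#### Proof of Proposition 1

Fix $\theta$ with $\tilde p>0$. All expectations below are conditional on $\theta$. Let
$$
\bar G=E[G]=\sum_{s=1}^{n_L}(1-\tilde p)^{s-1}=Q/\tilde p .
$$
By memorylessness, $E[G-s+1\mid G\ge s]\le\bar G$. Since $G^2\le2\sum_{s\le G}(G-s+1)$, we obtain
$$
E[G^2]\le2\bar G^2,\qquad \bar G\le\min(1/\tilde p,\,n_L). \tag{S.1}
$$

Write $m=m(G)$. Given $G$, the variance of $M$ is at most the fractional part of $m$, so $E[M(M-1)\mid G]\le m^2$. Therefore
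$$
E[H\mid G]=mp,\qquad mp\le E[H^2\mid G]\le mp+m^2p^2. \tag{S.2}
$$

Steps 2 to 4 are reached with probability $\tilde p$. Thus $E[W]=\tilde p\bar Gp=pQ$. The expected LF count is $1+\tilde p\bar G=1+Q$, and the expected HF count is $\tilde pE[m(G)]$. By (S.1) and (S.2),
$$
E[W^2]\le p\tilde p\,E[G^2/m(G)]+2p^2Q^2/\tilde p.
$$
Integrating over the prior and dividing by $Z_Q^2$ gives (4). ∎

#### Proof of Theorem 1

With $m(s)=\lambda s$, Proposition 1 gives $\lambda\alpha_L$ HF simulations and $1+\alpha_L$ LF simulations per proposal. This proves (i).

Inequality (4) becomes
$$
V\le\frac1{\lambda Z_Q}+\frac{2\chi}{\tilde Z}.
$$
For the stated $\lambda$, the second term is $\eta$ times the first. Multiplying by the costs per proposal gives (ii).

Part (iii) follows from $Q/\tilde p\le n_L$ and $\pi_Q\le\pi_\varepsilon/(1-a_L)$. ∎

#### Proof of Theorem 2

Here $G=T$ and $pQ=p$. For $r\ge0$ and $\tilde p>0$, the binomial series gives
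$$
E\left[\frac{\Gamma(T+r)}{\Gamma(T)}\,\Big|\,\theta\right]
=\tilde p\sum_{s\ge1}\frac{\Gamma(s+r)}{\Gamma(s)}(1-\tilde p)^{s-1}
=\Gamma(1+r)\,\tilde p^{-r}. \tag{S.3}
$$

*Part (i).* Taking $r=1/2$ gives $\tilde pE[m(T)\mid\theta]=\lambda\sqrt{\tilde p}$. Log-convexity of $\Gamma$ gives $\Gamma(s+1)^2\le\Gamma(s+1/2)\Gamma(s+3/2)$, and so
$$
\frac{s^2}{m(s)}\le\frac{\Gamma(3/2)}{\lambda}\,\frac{\Gamma(s+3/2)}{\Gamma(s)}.
$$
By (S.3) with $r=3/2$, and by (4),
$$
V\le\frac{K\,\pi(p/\sqrt{\tilde p})}{\lambda Z^2}+\frac{2\chi}{\tilde Z}.
$$
The first term is finite, by the Cauchy–Schwarz inequality and $\chi<\infty$. Choose $\lambda$ so that the second term is $\eta$ times the first. The costs per proposal are $\lambda\pi(\sqrt{\tilde p})$ HF simulations and at most two LF simulations, and the claim follows.

*Part (ii).* Let $p=\tilde p$, and let its distribution under the prior have density $cv^{-3/2}$ on $[v_0,1]$. Then $Z^2C^*=c^2\log^2(1/v_0)$. Put
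$$
x_s=c\int_{v_0}^1v^{1/2}(1-v)^{s-1}dv,\qquad y_s=c\int_{v_0}^1v^{3/2}(1-v)^{s-1}dv.
$$
By the lower bound in (S.2) and the Cauchy–Schwarz inequality, every allocation satisfies
$$
Z^2C_H\ge\Big(\sum_sm(s)x_s\Big)\Big(\sum_s\frac{s^2y_s}{m(s)}\Big)\ge\Big(\sum_ss\sqrt{x_sy_s}\Big)^2.
$$

The corresponding integrals over $[0,1]$ are asymptotic to $\Gamma(3/2)s^{-3/2}$ and $\Gamma(5/2)s^{-5/2}$ as $s\to\infty$. The omitted parts are at most $v_0^{3/2}$ and $v_0^{5/2}$. So for each $\delta>0$ there are $s_0$ and $\delta'>0$, independent of $v_0$, such that
$$
s\sqrt{x_sy_s}\ge\frac{(1-\delta)c\sqrt K}{s}\qquad\text{for } s_0\le s\le\delta'/v_0.
$$
Summing over this range and letting $v_0\to0$ gives $\liminf\inf_mC_H/C^*\ge(1-\delta)^2K$. ∎

#### Proof of Theorem 3

Write $b=\rho B_H$ and $g=\min\{\ell,\sqrt{\ell/B_H}\}$, so that $\pi(g)=z\psi_H$.

**Upper bound.** The constant estimate $1/2$ suffices unless $\psi_L+\psi_H<1/4$, so assume this inequality.

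Suppose first that $B_L\le b$. Then $2zB_H\ge\psi_L^{-2}>16$, so $\lfloor B_H\rfloor\ge B_H/2$. Rejection sampling has no filtering bias and has $V=1/Z\le1/z$. By (1), its error with $\lfloor B_H\rfloor$ proposals is at most $\sqrt{2/(zB_H)}\le2\psi_L$.

Now suppose that $B_L>b$. Then $2zB_L/\rho\ge\psi_L^{-2}>16$ and $2z/\rho\le1$, so $B_L>16$. Hence $N=\lfloor B_L/2\rfloor\ge B_L/4$. The LF budget is met by Proposition 1.

Since $\ell\le\rho t$, we have $\psi_H\ge\min\{1,(bt)^{-1/2}\}$. It follows that
$$
bt>16,\qquad (bt)^{-1/2}\le\psi_H,\qquad n_L=\lceil b\rceil\le2b. \tag{S.4}
$$

*Bias.* We have
$$
p(1-Q)\le\rho\tilde p\,e^{-b\tilde p}\le\min\{\rho\tilde p,\,1/B_H\}.
$$
As $1/B_H<\rho t$, the right-hand side is at most both $\ell$ and $1/B_H$, and hence at most $g$. Thus $a_L\le\psi_H$ and $Z_Q\ge z/2$.

*HF cost.* Let $\phi(s)=\min\{s,\sqrt{s/t}\}$ and $m=\lambda\phi$. By (S.1) and (S.4),
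$$
\begin{aligned}
&\rho\tilde p\sqrt{\bar G}\le\min\{\sqrt{\rho\ell},\ \sqrt{2b}\,\ell\}\le\sqrt{2b}\,g&&\text{where }0<\tilde p\le t,\\
&t\bar G\le1\quad\text{and}\quad\sqrt{b/t}\;g=\rho&&\text{where }\tilde p>t.
\end{aligned}\tag{S.5}
$$
Since $\phi$ is concave, $\tilde pE[\phi(G)\mid\theta]\le\tilde p\,\phi(\bar G)$. This is at most $\tilde p\sqrt{\bar G/t}$ on the first set, and at most $\tilde p\bar G\le1$ on the second. By (S.5), both bounds are at most $\sqrt{2b/t}\,g/\rho$. The HF budget is therefore met if we define $\lambda$ by
$$
\frac1{\lambda N}=\sqrt{\frac2{bt}}\;z\psi_H .
$$

*Variance.* We have $G^2/\phi(G)\le G+\sqrt t\,G^{3/2}$. Also $E[G^{3/2}\mid\theta]\le E[G^2\mid\theta]^{3/4}\le2\bar G^{3/2}$, by (S.1). Using (S.5) on each of the two sets,
$$
p\tilde p\,E[G^2/\phi(G)\mid\theta]\le pQ\big(1+2\sqrt{t\bar G}\big)\le3pQ+2\sqrt{2bt}\,g.
$$
Condition (b) gives $\chi/\tilde Z\le\rho/Z_Q$. Substituting in (4), and using (S.4) and $Z_Q\ge z/2$,
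$$
\frac VN\le\sqrt{\frac2{bt}}\,z\psi_H\,\frac{3Z_Q+2\sqrt{2bt}\,z\psi_H}{Z_Q^2}+\frac{2\rho}{NZ_Q}
\le(6\sqrt2+16)\psi_H^2+32\psi_L^2.
$$
By (1), the error is at most $\psi_H+5\psi_H+6\psi_L$.

**Preparation for the lower bounds.** We use the two-point method (Tsybakov, 2009, Chapter 2). If two laws satisfy $\mathrm{KL}(P_0,P_1)\le1/2$, Pinsker's inequality bounds their total variation distance by $1/2$. Any estimate $\hat f$ and any numbers $\tau_0,\tau_1$ then satisfy
$$
\max_{k=0,1}E_k|\hat f-\tau_k|\ge|\tau_1-\tau_0|/4. \tag{S.6}
$$
We also use the bound $\mathrm{kl}(x,y)\le(x-y)^2/\{y(1-y)\}$ for Bernoulli laws.

The prior has a density, so some measurable map sends it to the uniform law on $[0,1)$. Our hit probabilities depend on $\theta$ only through this map, and we identify $\theta$ with its image. Each simulator has one output for a hit and one for a miss, so the simulated data carry no further information.

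Let $A=[0,1/2)$ and $f=\mathbb I_A$. Let $F^{-1}:[0,1]\to[0,\min(1,1/\rho)]$ be a quantile function of $\mu$. The *reference* LF model is $\tilde p(\theta)=F^{-1}(2\theta\bmod1)$.

**Lower bound $R\ge\psi_H/136$.** Use the reference LF model, and put
$$
p_0=\tfrac12\big(\ell+\rho\tilde p/\kappa\big),\qquad p_1=p_0+\tfrac18\,g\,\mathbb I_A.
$$
Then $\pi(p_0)=z$. Since $\kappa\ge2$, we have $\ell/2\le p_0\le p_1\le\frac78\rho\tilde p\le\frac78$. So both pairs satisfy Assumption 1. At every parameter with $\tilde p>0$,
$$
\mathrm{kl}(p_0,p_1)\le\frac{g^2/64}{(\ell/2)(1/8)}\le\frac1{4B_H}.
$$
All other calls, including every LF call, have the same law under both pairs. By the chain rule, the divergence between the two complete runs is at most $1/4$.

The two posterior probabilities of $A$ are $1/2$ and $(8+\psi_H)/(16+\psi_H)$. Since $\psi_H\le1$, they differ by at least $\psi_H/34$. Now (S.6) gives the claim. The argument allows $\tilde p$ to be known and does not involve $B_L$.

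**Lower bound $R\ge\psi_L/384$.**

*The random instance.* Split $A$ into $J$ equal intervals, called cells, where $J\ge1/\tilde Z$ is even. Let $\sigma$ be a uniform random permutation of $\{1,\dots,J\}$. Under hypothesis $k\in\{0,1\}$, give the cells independent marks $\xi_j\sim\mathrm{Bernoulli}(q_k)$, independent of $\sigma$, where
$$
q_0=\frac1\kappa,\qquad q_1=\frac{1+\Delta}{\kappa},\qquad\Delta=\frac{\psi_L}{6}.
$$
At relative position $u\in[0,1)$ in cell $j$, set
$$
\tilde p=F^{-1}\Big(\frac{\sigma(j)-1+u}{J}\Big),\qquad p=\frac{\rho\tilde p}{\kappa}\{1+(\kappa-1)\xi_j\}.
$$
Outside $A$, use the reference LF model and $p=\rho\tilde p/\kappa$. Every realization satisfies Assumption 1.

We have $\pi_\varepsilon(A)=(1+Y)/(2+Y)$, where $Y=(\kappa-1)\sum_jw_j\xi_j$ and $w_j=\tilde\pi(\text{cell }j\mid A)$. The $w_j$ sum to one and are at most $1/(J\tilde Z)$. So as $J\to\infty$, $Y$ converges in mean to $y_k=(\kappa-1)q_k$, and $\pi_\varepsilon(A)$ converges in mean to $\tau_k=(1+y_k)/(2+y_k)$. Since $y_0\ge1/2$ and $y_1\le7/6$,
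$$
\tau_1-\tau_0=\frac{\Delta y_0}{(2+y_0)(2+y_1)}\ge\frac{\Delta}{16}. \tag{S.7}
$$

*A more informative experiment.* Let each call in $A$ display a coin. Its success probability is $\tilde p$ for an LF call and $\rho\tilde p$ for an HF call. A success *opens* the cell and reveals its mark. The original outputs can be generated from this information: an LF hit is a success, and an HF hit is a success retained with probability $\{1+(\kappa-1)\xi_j\}/\kappa$.

We may assume that $\hat f\in[0,1]$. Stop the algorithm after $J/2$ calls, and return $0$ if it has not finished. By Markov's inequality, this changes its output with probability at most $2(B_L+B_H)/J$.

Given the history, the conditional law of $\sigma$ is determined by the coins and is the same under both hypotheses. Unrevealed marks keep their prior law. Calls outside $A$ carry no information. Hence only newly revealed marks contribute to the chain rule, and
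$$
\mathrm{KL}(P_0,P_1)=\mathrm{kl}(q_0,q_1)\,E_0[O]\le\frac{4\Delta^2}{\kappa}\,E_0[O], \tag{S.8}
$$
where $O$ is the number of opened cells.

*Few cells are opened.* Let $v_i=F^{-1}(i/J)$. Then $\tilde p\le v_{\sigma(j)}$ on cell $j$, and $\sum_iv_i\le J\tilde Z+1$.

Before any call, more than $J/2$ cells are untouched, and they are exchangeable given the history. So an untouched cell $j'$ satisfies
$$
E[v_{\sigma(j')}\mid\text{history}]\le\frac{J\tilde Z+1}{J/2}\le4\tilde Z.
$$

Now consider a touched but unopened cell $j$. All its coins have failed, and the likelihood of these failures is nonincreasing in $\sigma(j)$. Condition also on the values of $\sigma$ outside $\{j,j'\}$. Then $\sigma(j)$ is the smaller of the two remaining values with probability at least $1/2$. The same bound $4\tilde Z$ therefore holds for $v_{\sigma(j)}$.

Thus each LF call opens a new cell with conditional probability at most $4\tilde Z$, and each HF call does so with conditional probability at most $4\rho\tilde Z$. Summing over calls,
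$$
E_0[O]\le4\tilde Z(B_L+\rho B_H)=4\kappa z(B_H+B_L/\rho)\le\frac{4\kappa}{\psi_L^2}.
$$
By (S.8), the divergence is at most $16/36<1/2$. Apply (S.6) and (S.7), and let $J\to\infty$. The worst-case error of an algorithm is at least its average error under either hypothesis, so $R\ge\Delta/64=\psi_L/384$.

The two lower bounds together give $\psi_L+\psi_H\le520R$. ∎
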